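# Asymptotically Optimal In-Order Delivery Delay Over a Lossy Path Assisted by Thin Fast Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backlogged source streams over a main path with i.i.d. loss probability $p$ and round-trip time $d_0$, assisted by faster side paths of small total capacity $\eta$. We determine, to first order, the least mean in-order delay in excess of the main propagation delay when the rate is within $\epsilon$ of capacity. The result is asymptotic. It assumes $\epsilon\ll\eta\ll1$, side capacities of a common order, a negligible round-trip time on the fastest side path, and $d_0$ at least of order $\eta^{-2}\ln(\eta/\epsilon)$. For one side path, put $L=p(1-p)\ln(\eta/\epsilon)/(2\eta^2)$. The least excess delay is $L$ when $d_0\ge2L$, however large $d_0$ is, and $d_0-d_0^2/(4L)$ otherwise. A variational formula covers any fixed number of side paths. The converse applies to every code, linear or not, whose scheduling does not depend on payloads. A large-field linear code attains it by withholding repairs when the main path loses too few packets. Schemes that equalise the path delays are worse by an unbounded factor when $d_0\gg L$.

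## I. Introduction

In this paper we ask how small the in-order delivery delay of a multipath connection can be when its paths have unequal round-trip times and it runs close to capacity. We focus on the case where a slow lossy path supplies almost all of the capacity and a thin path responds quickly. Examples are a satellite link paired with a narrow terrestrial link, or a broadband channel paired with a low-latency one [12]. If the thin path can retransmit every loss, there is little difficulty. Here it is far too thin for that.

Garrido, Leith and Agüero [1] schedule information and coded packets by applying a threshold to a predicted virtual receiver queue. They bound this queue and the rate lost through prediction errors, and extend the policy to multiple paths. Their bounds concern one family of policies, and control the queue rather than the delivery delay. Their multipath analysis assumes equal delays, and a footnote proposes reducing unequal delays to that case by ordering packets by deadline. This leaves open what the best scheduler can gain from the difference between the paths.

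We answer this question to first order, for a backlogged source and thin side paths, the fastest of which has negligible round-trip time. The precise regime is given in Section III-C. If side path $i$ has capacity $\eta_i$ and round-trip time $d_i$, the least mean delay in excess of the main propagation delay is asymptotically

$$\max_{0\le\tau\le d_0}\left\{\tau-\frac{\big(\sum_{i\ge1}\eta_i(\tau-d_i)^+\big)^2}{2p(1-p)\Lambda}\right\},$$

where $\Lambda\sim\ln(\eta/\epsilon)$. A vanishing share of fast capacity therefore makes this delay independent of $d_0$ once $d_0$ is large. We also show that the gain depends on letting the fast path deliver data early and out of order. If no packet may carry data sooner than the main path could have, the delay grows at least like $\sqrt{d_0}/\eta$ in the range $\eta^{-2}\ln(\eta/\epsilon)\ll d_0\ll\epsilon^{-2}$.

## II. Related Work

The streaming code used in [1] is due to Karzand *et al.* [2]. Garcia-Saavedra *et al.* [3] combine it with earliest-delivery multipath scheduling, and Cloud and Médard [4] also analyse such codes over parallel paths. Cohen *et al.* [5] give an adaptive multipath code with throughput and delay bounds, in a model with one common round-trip time. Kurant [6] exploits differences in propagation time to spread a block code against bursty losses. For a single path, Joshi *et al.* [7] study throughput and smoothness under block-wise feedback, and Xu *et al.* [8] study the choice between information and coded packets under delayed feedback. We know of no earlier matching converse and construction for in-order delay with unequal round-trip times.

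Several of our ingredients are borrowed. The virtual queue comes from [1]. Letting a slow supplier carry a fixed base load while a fast one absorbs fluctuations is the tailored base-surge idea of Allon and Van Mieghem [10]. Deliberately undershooting a target and then topping up is familiar from multistage sampling [11]. Our converse uses sprinkling, a standard device in percolation theory, and a change of measure of the kind used for fixed-delay and moderate-deviation bounds [9], [13]. Here the rare event that matters is a channel that is unusually *good*.

## III. Preliminaries

### A. Paths and Feedback

Time is slotted. Path $0$ is the main path and paths $1,\dots,m$ are side paths. Path $i$ has a transmission opportunity in slot $t$ when $\lfloor r_it\rfloor>\lfloor r_i(t-1)\rfloor$, where $r_0=1$ and $0<r_i\le1$. An unused opportunity is regarded as carrying a constant packet. Packets are erased independently, with probability $p_i<1$ on path $i$, and $p:=p_0>0$. Write

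$$q=1-p,\quad \sigma^2=pq,\quad \eta_i=r_i(1-p_i)\ \ (i\ge1),\quad \eta=\sum_{i\ge1}\eta_i,\quad C=q+\eta .$$

A packet sent on path $i$ in slot $t$ is *due* in slot $t+f_i$, where $f_1\le\dots\le f_m\le f_0$. The sender knows its fate from slot $t+d_i$, where $d_i=f_i+b$. The reverse delay $b\ge1$ is common to all paths, since all feedback can take the quickest return route. Feedback is never lost.

### B. Decision Problem

Information packets $u_1,u_2,\dots$ are independent and uniform on a finite alphabet, and are always available. The sender *admits* them in order, packet $n$ in slot $\alpha_n$. Each transmitted packet is an element of the same alphabet, and may be any function of the packets admitted so far. The admissions and the choice of functions may depend on the feedback and on a random seed shared with the receiver, but not on payloads.

Packet $n$ is *delivered* in the first slot $\beta_n$ in which the received packets determine $u_1,\dots,u_n$, whatever their values. Its *lateness* is

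$$\Delta_n=(\beta_n-\alpha_n-f_0)^+ .$$

This is the delay from first use to in-order delivery, called $D_{qr}$ in [1], in excess of the main propagation delay. If $N_t$ packets are delivered by slot $t$, the rate and mean lateness are

$$R=\liminf_{t\to\infty}\frac{E N_t}{t},\qquad D=\limsup_{t\to\infty}\frac{E\sum_{n\le N_t}\Delta_n}{EN_t}.$$

Let $D^*$ be the infimum of $D$ over all alphabets and schemes with $R\ge C-\epsilon$.

Call a scheme *aligned* if every packet due in slot $t$, on any path, depends only on packets admitted by slot $t-f_0$. This is our idealisation of delay equalisation, in which all paths are made to look like the slowest one.

### C. Optimal Delay

Fix $m\ge1$ and the loss probabilities. Let the other parameters vary along a sequence, together with a time scale $T$, and put $\Lambda=\ln\big(1/(\epsilon\sqrt T)\big)$. We assume:

- **(A1)** $\Lambda\to\infty$ and $\Lambda/T\to0$.
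- **(A2)** $\eta_i\sqrt{T/\Lambda}\to h_i\in(0,\infty)$ for $i\ge1$, and $d_i/T\to x_i\in[0,\infty]$ for $i\ge0$, with $x_0>0$.
- **(A3)** $d_1\ln T=o(T)$.

These conditions give $\epsilon\ll\eta\ll1$, $\Lambda\sim\ln(\eta/\epsilon)$ and $T\asymp\eta^{-2}\ln(\eta/\epsilon)$. Define

$$K(\tau)=\sum_{i\ge1}\eta_i(\tau-d_i)^+,\qquad \Phi=\max_{0\le\tau\le d_0}\left\{\tau-\frac{K(\tau)^2}{2\sigma^2\Lambda}\right\}.$$

In a window of $\tau$ slots at the receiver, $K(\tau)$ is the side capacity that can react to events within that window.

**Theorem 1.** *Under (A1)–(A3), $D^*=(1+o(1))\Phi$.*

Section IV proves the lower bound and Section V the upper bound. Both use the limit

$$\frac\Phi T\to\varphi:=\max_{0\le x\le x_0}\left\{x-\frac{\kappa(x)^2}{2\sigma^2}\right\},\qquad \kappa(x)=\sum_{i\ge1}h_i(x-x_i)^+ .$$

Since $h_1x\le\kappa(x)\le x\sum_ih_i$, the maximum is attained and $0<\varphi<\infty$.

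## IV. Limits on Delay for Arbitrary Codes

Informally, suppose that data is normally delivered with lateness at most $\ell$, and that the main path has a lucky run of $M$ slots. The extra packets describe data that would have been decoded anyway. They are useful only if the sender cancels other transmissions, and it can cancel about $K(M+\ell)$ in time. A larger surplus has probability roughly $\exp(-K(M+\ell)^2/(2\sigma^2M))$, which cannot much exceed $e^{-\Lambda}$. We now make this precise. In this section $m=0$ is allowed.

### A. Relating Rate Loss and Prompt Delivery

Fix positive integers $M,\ell$ with $\tau:=M+\ell\le d_0$. Call slot $v$ *prompt* if all packets admitted by slot $v$ are delivered by slot $v+f_0+\ell$. Let $\pi_v$ be the probability of this, and put $\bar\pi=\limsup_t t^{-1}\sum_{v\le t}\pi_v$.

Set $J=K(\tau)$. For an aligned scheme we may instead set $J=\eta\ell$.

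**Lemma 1.** *Let $z>0$ satisfy $\theta:=(J+m+3z)/M<p$, and put*

$$\Gamma=M\left[(q+\theta)\ln\frac{q+\theta}{q}+(p-\theta)\ln\frac{p-\theta}{p}\right]+z\ln\frac{(q+\theta)p}{q(p-\theta)} .$$

*If $R\ge C-\epsilon$, then*

$$\bar\pi\le\frac{(m+2)\tau}{z^2}+\frac{\epsilon\tau e^{\Gamma}}{z}.$$

*Proof.* Entropies are taken over payloads only, with the seed and erasures fixed, and are measured in packets. Consider the window $(s,s+\tau]$ at the receiver. Let $\omega_s\ge0$ be the number of packets received in it, minus their joint entropy given all packets received by slot $s$.

The entropy of everything received by slot $t$ is at least $N_t$. Apply the chain rule to the disjoint windows in each residue class of $s$ modulo $\tau$, and sum over the classes. This gives $\sum_{s\le t-\tau}E\omega_s\le\tau(Ct-EN_t)$, so

$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}E\omega_s\le\epsilon\tau. \tag{1}$$

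Fix $s\ge f_0$ and put $v=s+M-f_0$. Construct a second run of the system with the same seed and erasures, with one exception. Each erased main packet due in $(s,s+M]$ is now received with probability $\theta/p$, independently. The number $S$ of these extra packets is binomial with parameters $(M,\theta)$.

The sender acts identically in the two runs up to slot $s+b$. Since $\tau\le d_0$, the following are the same in both runs:

- the set $V$ of packets admitted by slot $v$;
- the functions carried by all main packets due in the window;
- the functions carried by packets on side path $i$ that are due by slot $s+d_i$.

Call a packet on side path $i$ *free* if it is due in $(s+d_i,s+\tau]$. When using $J=\eta\ell$ for an aligned scheme, call it free if it is due in $(s+M,s+\tau]$ instead. Let $Z$ be the number of unerased free packets. In either case $EZ\le J+m$ and $\operatorname{Var}Z\le m\tau$.

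Suppose that $v$ is prompt in the first run, and that $N$ packets are received in the window in that run. Together with the packets received by slot $s$, they determine $V$. Every non-free packet received in the window in the second run is either one of these $N$ packets or a function of $V$. Hence the $N+S$ packets received in the window in the second run have conditional entropy at most $N+Z$. Writing $\omega'_s$ for the value of $\omega_s$ in the second run, we obtain

$$\omega'_s\ge S-Z .$$

Let $G$ count the main packets received in $(s,s+M]$ in the second run. By Chebyshev's inequality, the three bounds

$$S\ge\theta M-z,\qquad Z\le J+m+z,\qquad G\le(q+\theta)M+z$$

all hold except with probability $(m+2)\tau/z^2$. So the event $\{\omega'_s\ge z,\ G\le(q+\theta)M+z\}$ has probability at least $\pi_v-(m+2)\tau/z^2$.

This event depends only on the second run. The law of that run differs from the true law only in that $M$ packets have success probability $q+\theta$. On the event, the likelihood ratio of the true law to the modified law is

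$$\Big(\frac q{q+\theta}\Big)^G\Big(\frac p{p-\theta}\Big)^{M-G}\ge e^{-\Gamma}.$$

Therefore $E\omega_s\ge ze^{-\Gamma}\big(\pi_v-(m+2)\tau/z^2\big)$. Average over $s$ and use (1). ∎

### B. Bounding the Mean Lateness

A scheme might concentrate its admissions near the few prompt slots. The next lemma limits what it can gain in this way.

**Lemma 2.** *If $R\ge C-\epsilon>0$, then for every integer $0\le\ell'<\ell$,*

$$D\ge\ell'\left(1-\frac{\eta+\bar\pi\,\ell/(\ell-\ell')}{C-\epsilon}\right).$$

*Proof.* Fix the seed and erasures. Let $\mathcal E$ be the set of packets delivered by slot $t$ with lateness at most $\ell'$, and let $U=\bigcup_{n\in\mathcal E}[\alpha_n,\alpha_n+\ell']$.

Suppose we are given all $u_n$ with $n\notin\mathcal E$, all side packets received by slot $t$, and all main packets sent in the slots of $U$. We can then recover the packets of $\mathcal E$ in increasing order. Indeed, the main packets needed to deliver $n\in\mathcal E$ were sent by slot $\alpha_n+\ell'$. Those sent before $\alpha_n$ are functions of $u_1,\dots,u_{n-1}$, and the rest are given. Comparing entropies yields $E|\mathcal E|\le E|U|+\eta t$.

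For $n\in\mathcal E$, the $\ell-\ell'$ slots preceding $\alpha_n$ are prompt. Working from left to right, greedily select admission times of packets in $\mathcal E$ that are at least $\ell-\ell'$ apart. The intervals of $\ell$ slots starting at the selected times cover $U$, and the runs of prompt slots preceding them are disjoint. Hence

$$\limsup_t E|U|/t\le\bar\pi\ell/(\ell-\ell').$$

Every delivered packet outside $\mathcal E$ has lateness greater than $\ell'$, and the claim follows. ∎

**Theorem 2.** *Consider a sequence of systems, with $m$ and the $p_i$ fixed, in which $\eta\to0$. Choose $M,\ell$ with $\tau=M+\ell\le d_0$, $\ell\to\infty$ and $\tau=O(M)$. Suppose that $\Lambda_\tau:=\ln(1/(\epsilon\sqrt\tau))$ tends to infinity, that $\Lambda_\tau=o(\tau)$, and that*

$$\limsup\frac{J^2}{2\sigma^2M\Lambda_\tau}<1 .$$

*Then every scheme with $R\ge C-\epsilon$ has $D\ge(1-o(1))\ell$. Here $J=K(\tau)$, or $J=\eta\ell$ if the scheme is aligned.*

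*Proof.* Take $z=\Lambda_\tau^{1/4}\sqrt\tau$ in Lemma 1. Then $\theta=O(\sqrt{\Lambda_\tau/\tau})\to0$, and

$$\Gamma=(1+o(1))\frac{M\theta^2}{2\sigma^2}+O(\theta z)=\frac{J^2}{2\sigma^2M}+o(\Lambda_\tau).$$

Thus $\Gamma\le(1-c)\Lambda_\tau$ for some $c>0$, and $\bar\pi\le O(\Lambda_\tau^{-1/2})+e^{-c\Lambda_\tau}\to0$. Apply Lemma 2 with $\ell'=\lfloor(1-\delta)\ell\rfloor$, where $\delta>0$ is arbitrary. ∎

*Proof of the lower bound in Theorem 1.* Let $x^*$ attain $\varphi$ and fix $\delta\in(0,1)$. Take $\tau=\min\{d_0,\lfloor x^*T\rfloor\}$ and $\ell=\lfloor(1-\delta)\varphi T\rfloor$. Then

$$\frac MT\to\frac{\kappa(x^*)^2}{2\sigma^2}+\delta\varphi,\qquad \frac{K(\tau)^2}{\Lambda T}\to\kappa(x^*)^2,\qquad \Lambda_\tau=\Lambda+O(1).$$

Theorem 2 gives $D^*\ge(1-\delta-o(1))\varphi T$. Now let $\delta\to0$. ∎

Theorem 2 also bounds end-to-end delay when packets come from an independent arrival process. It suffices to regard each packet as admitted on arrival.

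## V. A Low Delay Scheduling Policy

### A. Introduction

The main path will send slightly too few coded packets, and the shortfall will be made up about $\Phi$ slots later. When the sender sees an unusually good stretch on the main path, it suspends repairs and uses their slots for new data. The older losses stay unrepaired, so that any further surplus can be used to recover them. Suspensions are rare enough to have a negligible effect on mean delay.

Fix a small $\delta>0$ with $1/\delta$ an integer. Constants implicit in $O(\cdot)$ and $\asymp$ may depend on $\delta$. Put $a=\sqrt{\Lambda T}$, so that $\Lambda=o(a)$ and $a=o(T)$. Packets are elements of a finite field with at least $T/\epsilon$ elements.

### B. Transmission Policy

Let $k=\lfloor\delta T\rfloor$. *Frame* $j$ consists of the sender's slots $((j-1)k,jk]$. Put $\eta_0=a/(\delta T)$, and divide the transmission opportunities as follows.

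- Every $(1/\delta)$-th opportunity of path 1 belongs to the *clean-up lane*. The others form *repair lane* 1.
- For $i\ge2$, all of path $i$ forms repair lane $i$.
- In each frame, $\lfloor\eta_0k/q\rfloor$ main slots form repair lane 0. The remaining $k'$ main slots form the *first round*.

Set $c_1=(1-\delta)\eta_1k$, and $c_i=\eta_ik$ for $i\ne1$. Repair lane $i$ has on average $c_i+O(1)$ unerased slots per frame. Define a margin and a block size by

$$g=\lfloor\delta\eta_1k/20\rfloor,\qquad B=\Big\lceil qk'+\sum_{i=0}^m c_i+2g\Big\rceil .$$

Both $g$ and all the $c_i$ are of order $a$.

Call repair lane $i$ *responsive* if $x_i<\infty$. Let $e_i=\lceil d_i/k\rceil+2$, and let $\bar e$ be the largest $e_i$ of a responsive lane. Then $e_1=3$ and $\bar e=O(1)$. Put

$$\hat K(\tau)=\sum_{i\text{ responsive}}\eta_i(\tau-d_i)^+,\qquad \Phi_\delta=\max_{\tau\ge0}\left\{\tau-\frac{(1-\delta)^3\hat K(\tau)^2}{2\sigma^2\Lambda}\right\},\qquad w=\left\lceil\frac{\Phi_\delta}k\right\rceil+3 .$$

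By (A2) and (A3),

$$\frac{\Phi_\delta}T\to\varphi_\delta:=\max_{x\ge0}\left\{x-\frac{(1-\delta)^3\big(\kappa(x)+(x-x_0)^+/\delta\big)^2}{2\sigma^2}\right\}.$$

Thus $w=O(1)$. Since $\kappa(x)\ge h_1x$, the maximisers stay in a bounded interval as $\delta\to0$. The term $(x-x_0)^+/\delta$ enforces $x\le x_0$ in that limit, so $\varphi_\delta\to\varphi$.

At the start of frame $j$ the sender forms *block* $j$, containing $B$ information packets. A packet of *group* $j$ is a uniformly random linear combination of the packets in blocks $1,\dots,j$. The policy has four rules.

**1) First round.** The first round of frame $j$ carries packets of group $j$. Let $qk'+\xi_j$ be the number received. Call frame $j$ *high* if $\xi_j>g$.

**2) Repair.** Lane $i$ serves group $j$ in frame $j+w+\lfloor(f_0-f_i)/k\rfloor$. Its packets are due by slot $(j+w)k+f_0$. The serving frame starts after slot $(j+w-2)k+d_0-d_i$, so the sender then knows $\xi_u$ for all $u\le j+w-e_i$.

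A responsive lane is *off* for group $j$ if any of the frames $j-e_i,\dots,j+w-e_i$ is high. In all other cases the lane sends packets of group $j$. The decoder keeps at most $c_i+g/(m+1)$ of those received and discards any excess.

**3) Clean-up.** By slot $t_j=(j+w)k+d_0$, the sender knows the fate of every packet of group $j$. *Period* $j$ of the clean-up lane is $[t_j,t_j+k)$. Clean-up is off for group $j$ if any of the frames $j,\dots,j+w$ is high.

Otherwise, let $Q_j^-$ be the number of dimensions of blocks $1,\dots,j$ missing from the kept packets of groups $1,\dots,j$ and the earlier clean-up packets. The sender selects $\min\{Q_j^-,6g\}$ information packets from these blocks that are linearly independent modulo those packets.

It sends them uncoded during the first half of the period, as follows. The lane's slots are dealt cyclically to $\nu=\lceil\delta r_1(d_1+1)\rceil$ sublanes, so that successive slots of a sublane are at least $d_1$ apart. The selected packets are divided evenly among the sublanes. Each sublane repeats a packet until it is received and then moves to the next, stopping at the end of the half-period.

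Since $d_1=o(k)$, the outcomes are known by slot $t_{j+1}$, and these packets are due by slot $(j+w+1)k+f_0$.

**4) Fillers.** Every slot of an off repair lane, and every clean-up slot not used by rule 3, carries a newly admitted packet uncoded. We call this packet a *filler*. An erased filler is placed in the first block formed once its loss is known, and each block is completed with newly admitted packets.

A block receives only $O(a)<B$ fillers. An erased filler sent in frame $j$ enters a block of index at most $j+\bar e$, or at most $j+3$ if it was sent on the clean-up lane.

Lanes are idle before they serve their first group. This has no effect on long-run averages.

### C. Bounding the Virtual Receiver Queue

Let $Q_j$ be $Q_j^-$ minus the number of clean-up packets received in period $j$, with $Q_0=0$. Let $I_j$ be $B$ minus the number of kept packets of group $j$, including the first round. Process the groups in order, one packet at a time. Let $F_j$ count the kept packets of group $j$ that fail to raise the rank although the rank is not yet full. Then

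$$Q_j^-=[Q_{j-1}+I_j+F_j]^+ . \tag{2}$$

This is a frame-level form of the virtual queue of [1]. If $Q_j=0$, blocks $1,\dots,j$ are decoded by slot $(j+w+1)k+f_0$.

A group contains at most $2k$ packets. Conditionally on the erasures and on the packets already processed, each fails with probability at most $\epsilon/T$. We may therefore couple $F_j\le\bar F_j$, where the $\bar F_j$ are i.i.d. binomial $(2k,\epsilon/T)$ and independent of the erasures.

**Lemma 3.** *Let $\Theta_j=\min\{r\ge0:Q_{j+r}=0\}$. Uniformly in $j\ge1$ and $r\ge0$,*

$$P(\Theta_j>r)\le o(1)/(r+1)^2 .$$

*Proof.* Call group $j$ *calm* if all of the following hold:

- $|\xi_j|\le g$ and $\bar F_j=0$;
- none of the frames $j-\bar e,\dots,j+w$ is high;
- each repair lane $i$ has at least $c_i-g/(m+1)$ unerased slots in the frame serving group $j$;
- each sublane has at least $\lceil6g/\nu\rceil$ unerased slots in the first half of period $j$.

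The first three conditions hold with probability tending to one, since $g^2/k\asymp\Lambda\to\infty$ and $E\bar F_j\to0$. For the fourth, each sublane has on average at least $10g/\nu-O(1)$ unerased slots. Moreover, $g/\nu$ is at least of order $\min\{g,k/d_1\}$, which is much larger than $\ln T$ by (A3). A Chernoff bound and a union bound over the $\nu\le T$ sublanes show that this condition also holds with probability tending to one.

For a calm group nothing is off and $I_j\le4g+1\le5g$. Clean-up removes $\min\{Q_j^-,6g\}$ dimensions, so $Q_j\le[Q_{j-1}-g]^+$. For every group, $Q_j\le Q_{j-1}+O(g)+|\xi_j|+\bar F_j$. Hence, for a suitable constant $C_1$, the variables

$$Y_j=\mathbf 1\{j\text{ is not calm}\}\Big(C_1+\frac{|\xi_j|+\bar F_j}{g}\Big)$$

satisfy

$$Q_j/g\le[Q_{j-1}/g+Y_j-1]^+ . \tag{3}$$

The twelfth moment of $(|\xi_j|+\bar F_j)/g$ is bounded, so Cauchy–Schwarz gives $\sup_jEY_j^6\to0$.

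The $Y_j$ are independent within each residue class modulo $\bar e+w+1$. Split a sum of $N$ consecutive terms into these classes and expand the centred sixth moment in each. The sixth central moment of the whole sum is then $o(1)N^3$. Since $EY_j\le1/2$, the probability that the sum exceeds $N$ is at most $o(1)/N^3$.

If $\Theta_j>r$, iterate (3) back from $j+r$ to the last zero of $Q$. For some $N\ge r+1$, the $N$ consecutive terms ending with $Y_{j+r}$ sum to more than $N$. Summing the probability bound over $N$ proves the lemma. ∎

### D. Impact of Surplus Packets: Rate Loss

Let $O_j=[-Q_{j-1}-I_j-F_j]^+$ be the number of kept packets of group $j$ that are processed after the rank is full.

**Lemma 4.** *$\limsup_{j\to\infty}EO_j=o(\epsilon k)$.*

*Proof.* The cap in rule 2 ensures that

$$I_t\ge g-\xi_t+\sum_{i\text{ off for }t}c_i . \tag{4}$$

So $O_j>0$ requires frame $j$ to be high. In that case, let $u$ be the earliest frame joined to $j$ by a chain of high frames with successive gaps at most $w$. Put $M=j-u+1$. For a fixed system, the probability that $u\le w$ tends to zero as $j\to\infty$. Since $O_j\le2k$, we may assume $u>w$.

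None of the frames $u-w,\dots,u-1$ is high. Also, every run of $w+1$ consecutive frames that meets $[u,j]$ contains a high frame. Consequently:

- clean-up is off for groups $u-w,\dots,j$;
- responsive lane $i$ is off for groups $u-w+e_i,\dots,j$.

By (2) and (4),

$$Q_{j-1}+I_j\ge\sum_{t=u-w}^{j}I_t\ge K_M-S_M,$$

where

$$K_M=\sum_{i\text{ responsive}}c_i(M+w-e_i)^+,\qquad S_M=\sum_{t=j-M+1}^j\xi_t .$$

It follows that

$$\limsup_jEO_j\le\sum_{M\ge1}E(S_M-K_M)^+ . \tag{5}$$

We have $e_ik\le d_i+3k$, $wk\ge\Phi_\delta+3k$ and $c_i\ge(1-\delta)\eta_ik$. Thus $K_M\ge(1-\delta)\hat K(Mk+\Phi_\delta)$. The definition of $\Phi_\delta$, applied at $\tau=Mk+\Phi_\delta$, gives

$$\frac{K_M^2}{2\sigma^2kM}\ge\frac{\Lambda}{1-\delta}\ge(1+\delta)\Lambda . \tag{6}$$

Also $c_1M\le K_M\le O(a)M$. So the left side of (6) is at least $c\Lambda M$ for a constant $c>0$, and $\lambda_M:=K_M/(\sigma^2kM)\asymp a/T\to0$ uniformly in $M$.

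For small $\lambda>0$, we have $\ln Ee^{\lambda\xi_t}\le(1+O(\lambda))\sigma^2k\lambda^2/2$. Using $y^+\le e^{\lambda y}/\lambda$ with $\lambda=\lambda_M$, we obtain

$$E(S_M-K_M)^+\le O(T/a)\exp\left(-(1-o(1))\frac{K_M^2}{2\sigma^2kM}\right).$$

Use (6) for $M\le4/c$, and the bound $c\Lambda M$ for larger $M$. The sum in (5) is then $O(\sqrt{T/\Lambda})\,e^{-(1+\delta/2)\Lambda}$. This is $o(\epsilon k)$, because $\epsilon k\asymp\sqrt T e^{-\Lambda}$. ∎

### E. Performance of the Policy

*Proof of the upper bound in Theorem 1.* Let $\chi_j$ indicate that some repair lane is off during one of the frames $j-\bar e+1,\dots,j$. Then $E\chi_j\to0$ uniformly in $j$.

Every packet admitted by the end of frame $j$ either is a received filler, due by slot $jk+f_0$, or lies in a block. That block has index at most $j+\bar e$, and at most $j+3$ if $\chi_j=0$. Hence every packet admitted in frame $j$ has

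$$\Delta_n\le k\big(w+5+\bar e\chi_j+\Theta_{j+3}+\Theta_{j+\bar e}\big). \tag{7}$$

At most $B+O(a)=(q+o(1))k$ packets are admitted in a frame. By (7) and Lemma 3, the expected number of admitted but undelivered packets stays bounded over time in each fixed system. The admission and delivery rates therefore agree.

Each received filler accounts for one admitted packet outside the blocks. Each received clean-up packet accounts for one dimension of the blocks. So does each received packet of group $j$, except for those discarded or counted by $F_j$ or $O_j$.

By a Chernoff bound, the expected number discarded per group is $O(a)e^{-\Omega(a)}$, which is $o(\epsilon k)$ because $\Lambda=o(a)$. Also $EF_j\le2\epsilon$. With Lemma 4, this gives $R\ge C-o(\epsilon)$.

Finally, (7) and Lemma 3 give

$$D\le(1+o(1))(w+5)k\le(\varphi_\delta+9\delta+o(1))T .$$

Letting $\delta\to0$ completes the proof. ∎

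## VI. Consequences for Multipath Scheduling

### A. Example: One Side Path

**Corollary 1.** *Let $m=1$, $\eta\to0$ and $\eta/\epsilon\to\infty$, and put*

$$L=\frac{p(1-p)\ln(\eta/\epsilon)}{2\eta^2}.$$

*If $d_1\ln L=o(L)$ and $\liminf d_0/L>0$, then*

$$D^*\sim\begin{cases}L,& d_0\ge2L,\\ d_0-d_0^2/(4L),& d_0\le2L.\end{cases}$$

*Proof.* Take $T=\eta^{-2}\ln(\eta/\epsilon)$, and pass to any subsequence on which $d_0/T$ converges in $(0,\infty]$. Then (A1)–(A3) hold with $h_1=1$. The quantity maximised in $\Phi$ is $\tau-\tau^2/(4L)+o(T)$ on the relevant range $\tau=O(T)$. ∎

Observe that shortening the main round trip lowers the optimal lateness as soon as $d_0$ falls below $2L$, even while $d_0>L$. In this range a retransmission on the main path would be too late to meet the optimal delay. The shorter round trip helps because it lets the sender cancel surplus repairs sooner.

### B. The Cost of Equalising Path Delays

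**Theorem 3.** *Fix $m$ and the $p_i$, and let $\eta\to0$. Suppose that $\tau\le d_0$ satisfies $\epsilon^2\tau\to0$ and $\eta^2\tau/\ln(1/(\epsilon^2\tau))\to\infty$. Then every aligned scheme with $R\ge C-\epsilon$ has*

$$D\ge(1-o(1))\frac{\sigma}{\eta}\sqrt{\tau\ln\frac1{\epsilon^2\tau}} .$$

*In particular, under (A1)–(A3) with $x_0=\infty$, aligned schemes of this rate have $D/D^*\to\infty$.*

*Proof.* Fix $\delta\in(0,1)$ and take $\ell=\lfloor(1-\delta)\sigma\sqrt{2\tau\Lambda_\tau}/\eta\rfloor$. Then $\ell=o(\tau)$, so $M\sim\tau$. With $J=\eta\ell$, we have $J^2/(2\sigma^2M\Lambda_\tau)\to(1-\delta)^2$. Apply Theorem 2 and let $\delta\to0$.

For the last statement take $\tau=\min\{d_0,\lfloor\sqrt T/\epsilon\rfloor\}$. Then $\tau/T\to\infty$ and $\Lambda\le\ln(1/(\epsilon^2\tau))\le2\Lambda$. The lower bound is therefore of order $\sqrt{\tau T}$, whereas $D^*\asymp T$. ∎

As an illustration, take $d_0\sim\epsilon^{-5/3}$ and a side path with $\eta=\epsilon^{2/3}$ and bounded round-trip time. The first row below follows from Theorem 2 with $J=0$ and $M=\lceil\delta d_0\rceil$. In each row the rate is within $\epsilon$ of the available capacity.

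| Setting | Mean lateness, to first order |
|---|---|
| Main path alone, any code | at least $\epsilon^{-5/3}$ |
| With side path, any aligned scheme | at least $\sigma\,\epsilon^{-3/2}\sqrt{\tfrac13\ln(1/\epsilon)}$ |
| With side path, optimal scheme | $\tfrac16\sigma^2\epsilon^{-4/3}\ln(1/\epsilon)$ |

## VII. Conclusions

We have determined the least mean in-order lateness, including its leading constant, for a lossy path assisted by thin fast paths under (A1)–(A3). The optimum depends on the side paths through $K(\tau)$, the capacity that can react within $\tau$ slots. It is attained by a policy that withholds old repairs after a lucky stretch and lets the fast paths carry new data early.

The result is a first-order limit, and we make no claim about its accuracy at moderate parameter values. The construction uses a large field and a backlogged source, so it does not bound queueing before admission. Theorem 2 still applies when every side path has a substantial round-trip time, but we have not shown it to be tight in that case.
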